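# Limits of Order Correction for AI Rankings with Prompt-Dependent Position Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-aware Bradley–Terry models such as OSCAR estimate how often one candidate would beat another if an LLM judge had no position preference. We determine how accurately this probability can be recovered when the quality gap and the position effect vary across prompts. We assume a logistic judge that returns conditionally independent verdicts, with absolute net slot preference at most $D$ on every prompt, and allow $n$ calls in each order per prompt. Up to universal constants, the best score in $[0,1]$ has worst-case bias $\min\{1,D^2/((1-D^2)n)\}$. The best method of any kind, given unlimited prompts, has worst-case error $\min\{1,D^2/((1-D^2)n^2)\}$. If the position effect is a known constant $\beta$, the minimax error is instead exactly $\frac12\tanh^{2n}(|\beta|/4)$. For two candidates and $n=1$, the population fit of OSCAR is within a factor of two of optimal. Random stopping removes these barriers. We construct a protocol that knows neither parameter and returns an exactly position-free score after at most $32/(1-D^2)$ expected calls, whatever the quality gap. The order $1/(1-D^2)$ is necessary.

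## 1 Introduction

An LLM judge often favors one display slot. The usual response is to query both orders and average the verdicts (Wang et al., 2024). Liu et al. (2026) show that this average remains distorted: near equal quality, its slope is multiplied by $1-D^2$, where $D$ is the judge's net first-slot preference. Their model, OSCAR, fits a position intercept for each judge and reports win probabilities with the intercept removed.

However, one candidate's advantage over another changes from prompt to prompt. Consider a judge that picks the first of two equally good responses 90% of the time, so that $D=0.8$. Section 6 gives two prompt populations in which a candidate's position-free win probability is 62.5% and 37.5%. With one call in each order per prompt, they produce exactly the same distribution of data. The mean model of OSCAR is correct in both, and its estimate converges to 50%. Could a better estimator or more repeated calls recover the truth?

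We answer this question for a logistic judge with conditionally independent verdicts. The position effect may also depend on the prompt, and $D$ bounds the absolute net slot preference on every prompt. Our contributions are:

1. **Lower bounds.** With $n$ calls in each order per prompt, every score in $[0,1]$ has worst-case bias at least a constant times $\min\{1,D^2/((1-D^2)n)\}$. For arbitrary adaptive methods with unlimited prompts, the bound holds with $n^2$ in place of $n$. Both bounds are attained up to universal constants.
2. **Benchmark.** For a known constant position effect, we find the exact minimax error, which decays exponentially in $n$. Letting the effect range over any interval of positive length destroys this rate. For two candidates and $n=1$, no method improves the worst-case population error of OSCAR by more than a factor of two.
3. **Construction.** A randomly stopped protocol removes an unknown position effect exactly. Its expected cost has the optimal order $1/(1-D^2)$, uniformly over quality gaps.
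4. **Inference.** The protocol gives finite-sample confidence intervals under arbitrary prompt heterogeneity. Their cost in calls is optimal up to a constant.

## 2 Related Work

**Order effects in judging.** Order intercepts for paired comparisons go back to Davidson and Beaver (1977). Liu et al. (2026) and Cai et al. (2026) fit one such intercept per LLM judge, although position bias varies with the task (Shi et al., 2025). Li and Ding (2026) show that averaging can bias group comparisons in batched judging. Xu et al. (2026) study confounding between quality and item-level covariates. When verdict probabilities are visible, averaging them on the log scale cancels an additive position effect (Zhang et al., 2026). We study sampled verdicts.

**Panel models.** With constant position effect, our model is a fixed-effects logit panel. Chernozhukov et al. (2013) and Davezies et al. (2021) bound average effects in such panels and show, under conditions, that the bounds shrink exponentially. Davezies et al. are the closest to our lower bounds. They characterize the identified set through a moment problem and use polynomial approximation, and their explicit exponential bound requires index differences below $\log5$. Proposition 3 gives the exact worst case for our design at every effect size. Our main theorems let the position effect be individual as well, and the rate becomes polynomial.

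**Statistical foundations.** The duality between moment matching and polynomial approximation is standard (Lepski et al., 1999; Wu and Yang, 2016). So are the Chebyshev extremal functions and Jackson kernels used below (Achieser, 1956; DeVore and Lorentz, 1993). Our exact protocol is a Bernoulli factory (Keane and O'Brien, 1994). It uses the square-root factory of Wästlund (1999) and Mendo (2019), and rejection as in the two-coin algorithm of Gonçalves et al. (2017). Composing these directly removes position at a cost exponential in the quality gap. We avoid that cost by entering the expensive branch with a compensating small probability. Paes Leme and Niazadeh (2026) use a similar cancellation for other factories.

## 3 Judging with Prompt-Dependent Order Effects

### 3.1 Observation

One judge compares candidates $i$ and $j$. Each prompt comes with one response from each candidate. A *call* displays the responses in a chosen order and returns a winner. A *swap* is two calls, one in each order. Only the verdicts are observed.

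### 3.2 Model

Each prompt has a quality gap $\alpha$, which includes the judge's sensitivity, and a position effect $\beta$. The pairs $(\alpha,\beta)$ are drawn independently from an unknown population $\mu$. Given the pair, calls are independent. Candidate $i$ wins with probability

$$p=\sigma(\alpha+\beta)\ \text{ when first},\qquad q=\sigma(\alpha-\beta)\ \text{ when second},\tag{1}$$

where $\sigma(x)=1/(1+e^{-x})$. For constant $\beta$, this is the working model that Liu et al. (2026, Appendix D.2) use for matched swaps.

Write $\bar p=1-p$, $\bar q=1-q$ and $Z=2\cosh\alpha+2\cosh\beta$. A swap has four outcomes:

$$
\begin{array}{c|cccc}
\text{winner of both calls}& i& j&\text{first slot}&\text{second slot}\\\hline
\text{probability}& pq=e^{\alpha}/Z&\bar p\bar q=e^{-\alpha}/Z&p\bar q=e^{\beta}/Z&\bar pq=e^{-\beta}/Z
\end{array}\tag{2}
$$

The first two form the class of *agreements*, and the last two form the class of *disagreements*.

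The net first-slot preference on a prompt is $D_\beta=\tanh(\beta/2)$. For a bound $B>0$ on $|\beta|$, put

$$D=\tanh(B/2),\qquad \Lambda=\frac{D^2}{1-D^2}=\sinh^2(B/2).$$

### 3.3 Pairwise win probability

The target is the position-free win probability

$$W(\mu)=E_\mu\,\sigma(\alpha).$$

When $(\alpha,\beta)$ is constant, this is the target of OSCAR.

For general $\mu$, let $P=E_\mu p$ and $Q=E_\mu q$, and suppose both orders are used with frequencies that do not depend on the prompt. Without length or family terms, two-candidate OSCAR has two parameters for these two means. Its mean model is therefore always correct, and its population fit reports

$$W^{\mathrm O}(\mu)=\sigma\{\tfrac12(\operatorname{logit}P+\operatorname{logit}Q)\}.$$

The intervals of Liu et al. are valid for $W^{\mathrm O}$, which can differ from $W$.

### 3.4 Estimation

A *method with cap $n\ge1$* uses finitely many prompts, as many as it likes, and makes at most $n$ calls in each order on each. It may be adaptive and randomized, and it may revisit prompts. For a set $I$ of position effects, define

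$$R_n(I)=\inf_{\text{methods}}\ \sup_{\mu:\ \beta\in I\text{ a.s.}}E|\widehat W-W(\mu)|.$$

A *score with cap $n$* is a value $Y\in[0,1]$ computed from at most $n$ calls in each order on one prompt, again with adaptivity and randomization allowed. Such values are what a fractional-response fit takes as input. Swap-and-average is a score with cap one. Define

$$S_n(B)=\inf_{\text{scores}}\ \sup_{\alpha\in\mathbb R,\ |\beta|\le B}|EY-\sigma(\alpha)|.$$

**Remark.** Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## 4 How Much Order Bias Survives a Fixed Number of Calls

### 4.1 Bounded scores

The distortion of swap-and-average persists under every capped score.

**Theorem 1 (Residual bias of scores).** For all $n\ge1$ and $B>0$,

$$S_n(B)\asymp\min\{1,\Lambda/n\}.$$

Corollary 2 of Liu et al. shows that balanced presentation leaves an error of second order in the position effect. Since $\Lambda\sim B^2/4$ as $B\to0$, no capped score achieves a higher order uniformly over quality gaps. Appendix A.5 gives the proof.

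### 4.2 Arbitrary methods

Unbounded scores and pooling across prompts improve the rate by one power of $n$.

**Theorem 2 (Minimax error under a cap).** For all $n\ge1$ and $B>0$,

$$R_n([-B,B])\asymp\min\{1,\Lambda/n^2\}.$$

For every compact interval $I$ of positive length, $R_n(I)$ lies between two positive multiples of $n^{-2}$, with constants depending on $I$.

The obstruction also affects rankings. For every $\varepsilon<R_n(I)$, Lemma A.1 gives a finitely supported population with $W>1/2+\varepsilon$ whose data distribution, under any method with cap $n$, is unchanged when the candidates' names are exchanged. The method names the wrong winner with probability at least $1/2$ in one of the two cases.

The proof rests on one observation. Any polynomial approximation of $\sigma(\alpha)$ in $(p,q)$ yields a polynomial approximation of $\sqrt{p\bar pq\bar q}$. Just outside the admissible region, the product under the root is negative, whereas the square of a real polynomial is not. Appendix A.3 makes this conflict quantitative, and Appendix A.4 constructs matching approximations.

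### 4.3 Constant position effects and OSCAR

**Proposition 3 (Constant position effect).** For all $n\ge1$ and $\beta\in\mathbb R$,

$$R_n(\{\beta\})=\tfrac12\tanh^{2n}(|\beta|/4).$$

Thus the polynomial rate in Theorem 2 is caused by variation of the position effect. With a single swap, that variation has no additional worst-case cost.

**Corollary 4 (Room for improving OSCAR).** Let $r=\tanh(B/4)$. Then $R_1([-B,B])=r^2/2$. This error is attained in the limit of many prompts by multiplying the deviation of swap-and-average from $1/2$ by $1+r^2$. Moreover,

$$\frac{r^2}{2}\le\sup_{\mu:\ |\beta|\le B}|W^{\mathrm O}(\mu)-W(\mu)|\le r^2,$$

and the supremum tends to one as $B\to\infty$.

OSCAR is therefore within a factor of two of optimal at $n=1$, and the factor cannot be lowered uniformly in $B$. Its population fit does not change with $n$. Appendix A.6 proves both statements above.

## 5 Exact Correction and Inference

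We now let the number of calls be random. The protocol uses one subroutine, which takes either class of swap outcomes as input.

**Root.** At stage $k=1,2,\dots$, make fresh swaps until two outcomes in the given class have occurred. If these two outcomes differ, report success. If they coincide, report failure with probability $1/(2k)$, and otherwise go to the next stage.

**Protocol.** Repeat independent rounds until a score is returned. Each round takes the first branch below with probability $\sqrt2-1$ and the second with the remaining probability.

1. Make one swap. If it is an agreement, return $1$ if $i$ won and $0$ if $j$ won.
2. Make two swaps. If exactly one is an agreement, run Root on the class of the first swap, and return $1/2$ if it succeeds.

**Theorem 5 (Cost of exact correction).** Under Equation (1), the following hold.

(a) For every $(\alpha,\beta)\in\mathbb R^2$, the protocol's output has the law of the average of two independent $\mathrm{Bernoulli}(\sigma(\alpha))$ verdicts. Its expected number of calls is at most $32/(1-D_\beta^2)$.

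(b) Suppose a protocol stops almost surely with $Y\in[0,1]$ and $EY=\sigma(\alpha)$ for all $(\alpha,\beta)\in\mathbb R^2$. At $\alpha=0$, it makes at least $4/(1-D_\beta^2)-1$ expected calls.

(c) If $\beta$ is known, the smallest possible value of $\sup_\alpha E[\text{calls}]$ for producing the law in (a) is exactly $2/(1-D_\beta^2)$.

Part (c) gives the attenuation factor of Liu et al. a second meaning. It is the exact worst-case exchange rate between biased calls and a pair of position-free calls.

**Corollary 6 (Inference under arbitrary heterogeneity).** Let $\widehat W$ average the protocol's outputs over $G$ prompts. For every $\mu$, it is unbiased for $W(\mu)$, and the interval

$$\widehat W\pm\sqrt{\log(2/\delta)/(2G)}$$

has coverage at least $1-\delta$. For $\varepsilon\le1/10$ and $\delta\le1/4$, the minimax expected number of calls needed for error at most $\varepsilon$ with probability $1-\delta$, over populations with $|\beta|\le B$, is

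$$\asymp\frac{\log(1/\delta)}{(1-D^2)\varepsilon^2}.$$

The lower bound holds even if $\beta=B$ is known and $\alpha$ is constant.

Prompt heterogeneity therefore costs only a constant factor once the cap is removed. Appendices A.7 and A.8 give the proofs.

**Remark.** Occasional long runs are unavoidable. Stopping an exact protocol after $n$ calls and returning $1/2$ gives a capped score. The original protocol's worst-case probability of exceeding $n$ calls, over $|\beta|\le B$, is therefore at least $2S_n(B)$.

## 6 Exact Calculations

**The introductory example.** Let $\beta=\log9$, so $D=0.8$. On a fraction $10/13$ of prompts, let $e^\alpha=13/3$, which gives $p=39/40$ and $q=13/40$. On the rest, let $i$ always lose, which is the limit $\alpha\to-\infty$. Then $W=(10/13)(13/16)=5/8$.

The four outcomes in Equation (2) have probabilities $(39,39,81,1)/160$. Exchanging the candidates preserves these probabilities and changes $W$ to $3/8$. In both populations, $(P,Q)=(3/4,1/4)$ and $W^{\mathrm O}=1/2$. The error $1/8$ equals $R_1(\{\beta\})$.

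**Numerical values.** Table 1 evaluates the formulas proved here.

| $D_\beta$ | $R_1(\{\beta\})$ | $R_2(\{\beta\})$ | $R_4(\{\beta\})$ | Calls, $\beta$ known | Calls, $\beta$ unknown |
|---|---|---|---|---|---|
| 0.50 | 0.036 | 0.0026 | 0.000013 | 2.7 | 23.5 |
| 0.80 | 0.125 | 0.031 | 0.0020 | 5.6 | 57.7 |
| 0.98 | 0.334 | 0.223 | 0.100 | 50.5 | 589 |

*Table 1: Minimax errors for a constant position effect, and expected calls at $\alpha=0$ for the two exact protocols of Theorem 5.*

## 7 Conclusion

When position effects vary across prompts, a cap of $n$ calls per order leaves worst-case error of order $1/n$ for bounded scores and $1/n^2$ for arbitrary methods. Random stopping eliminates the bias at expected cost of order $1/(1-D^2)$.

These results assume a logistic link, conditionally independent repetitions and access to verdicts only. They do not cover deterministic decoding, and we report no experiments. The constants in Theorems 1, 2 and 5(a) are not optimized, and Theorem 2 does not limit the number of prompts.

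## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Cai, Z., Fan, Y., Chen, S., and Du, J.-H. (2026). DIAL: Position-debiased LLM judges with adaptive human preference calibration. arXiv:2609.31215.

Chernozhukov, V., Fernández-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Davezies, L., D'Haultfœuille, X., and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Davidson, R. R., and Beaver, R. J. (1977). On extending the Bradley–Terry model to incorporate within-pair order effects. *Biometrics* 33.

DeVore, R. A., and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Gonçalves, F. B., Łatuszyński, K., and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics* 31.

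Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.

Keane, M. S., and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Li, T., and Ding, J. (2026). Trustworthy method comparison with AI judges. arXiv:2610.07755.

Liu, Y., Liu, Y., Lu, Q., Shang, E., and Shipilov, N. (2026). OSCAR: Order-aware sensitivity correction for AI rankings. arXiv:2609.24128.

Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications* 129.

Paes Leme, R., and Niazadeh, R. (2026). Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.

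Shi, L., et al. (2025). Judging the judges: A systematic study of position bias in LLM-as-a-judge. arXiv:2406.07791.

Wang, P., et al. (2024). Large language models are not fair evaluators. *ACL*.

Wästlund, J. (1999). Functions arising by coin flipping. Technical report, KTH.

Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Xu, J., Zeng, D., Paisley, J., and Zhao, Q. (2026). When can you debias an LLM judge? arXiv:2607.02104.

Zhang, J., et al. (2026). AnyJev technical report. arXiv:2610.00831.

## Appendix A Proofs and derivations

### A.1 Identities

Put $t=2\sigma(\alpha)-1=\tanh(\alpha/2)$. By Equation (2),

$$
\begin{aligned}
u&:=p+q-1=\frac{2\sinh\alpha}{Z},& g&:=pq+\bar p\bar q=\frac{2\cosh\alpha}{Z},\\
v&:=p-q=\frac{2\sinh\beta}{Z},& h&:=1-g=\frac{2\cosh\beta}{Z}.
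\end{aligned}
$$

Let $\rho=(v/h)^2=\tanh^2\beta$. Using $t=\sinh\alpha/(1+\cosh\alpha)$, direct substitution gives

$$\sqrt{p\bar pq\bar q}=\frac1Z=\frac{g-ut}{2},\tag{A1}$$

$$t=\frac{u}{1-h(1-\sqrt{1-\rho})},\qquad u=\frac{t(1-D_\beta^2)}{1-t^2D_\beta^2}.\tag{A2}$$

Since $(\cosh\alpha-1)(\cosh\beta-1)\ge0$, we also have

$$\frac{Z}{2+2\cosh\alpha}\le\cosh^2(\beta/2)=\frac1{1-D_\beta^2}.\tag{A3}$$

The region of $(p,q)\in(0,1)^2$ with $|\beta|\le B$ is convex. Indeed, it is defined by $p\le\omega(q)$ and $q\le\omega(p)$, where $\omega(x)=e^{2B}x/(1-x+e^{2B}x)$ is concave.

### A.2 Reduction to polynomial approximation

Let $\mathcal V_n$ be the space of polynomials in $(p,q)$ of degree at most $n$ in each variable, viewed as functions of $(\alpha,\beta)\in\mathbb R\times I$.

**Lemma A.1 (Duality).** We have

$$R_n(I)=\inf_{f\in\mathcal V_n}\ \sup_{\alpha\in\mathbb R,\ \beta\in I}|f-\sigma(\alpha)|.$$

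For $0<\varepsilon<R_n(I)$, some finitely supported $\mu$ with $W(\mu)>1/2+\varepsilon$ is indistinguishable, under cap $n$, from its image under $T:(\alpha,\beta)\mapsto(-\alpha,\beta)$.

*Proof.* Call the right-hand side $d$. Each monomial $p^aq^b$ with $a,b\le n$ is the mean of a product of verdict indicators from $n$ swaps. Every $f\in\mathcal V_n$ therefore has a bounded unbiased estimator. Averaging over many prompts gives $R_n(I)\le d$.

Let $0<\varepsilon<d$. Choose a finite set of points that determines the elements of $\mathcal V_n$. The elements with error at most $\varepsilon$ on this set form a compact set. By the finite intersection property, there is a larger finite set on which no element has error at most $\varepsilon$.

Finite-dimensional duality gives a signed measure $\nu$ on that set, with total mass $|\nu|=1$, that annihilates $\mathcal V_n$ and satisfies $\int\sigma(\alpha)\,d\nu>\varepsilon$. As $\mathcal V_n$ contains the constants, $\mu_\pm=2\nu^\pm$ are probability measures. They agree on $\mathcal V_n$, and $W(\mu_+)-W(\mu_-)>2\varepsilon$.

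The map $T$ sends $(p,q)$ to $(\bar q,\bar p)$ and preserves $\mathcal V_n$. Hence $\mu=(\mu_++T\mu_-)/2$ agrees with $T\mu$ on $\mathcal V_n$, and $W(\mu)=1-W(T\mu)>1/2+\varepsilon$.

For any method with cap $n$, the probability of a transcript is a factor coming from the method's own choices, times one factor $E_\mu[p^a\bar p^{a'}q^b\bar q^{b'}]$ per prompt, with $a+a'\le n$ and $b+b'\le n$. Thus $\mu$ and $T\mu$ give the same transcript law. The two expected errors sum to more than $2\varepsilon$, so $R_n(I)\ge d$. $\square$

### A.3 Proof of Theorem 2: lower bounds

We use Chebyshev's formula for approximating a simple pole (Achieser, 1956). For $0<a<1$,

$$\min_{\deg f\le m}\ \max_{a\le z\le1}\left|\frac1z-f(z)\right|=\frac{1-a}{2a}\left(\frac{1-\sqrt a}{1+\sqrt a}\right)^m.\tag{A4}$$

**Lemma A.2 (Segment bound).** Let $N\ge\max\{n,2\}$ be real and put $z_0=N^{-2}$. Let $p(z),q(z)$ be affine functions, and write $\Phi(z)=p\bar pq\bar q$. Suppose that for $z\in[z_0,1]$ the point $(p,q)$ lies in $(0,1)^2$, has $\beta\in I$, and satisfies $|u|\le U$ and $\Phi(z)\le L^2z^2$. If $\Phi(0)\le-M^2<0$, with $U,L,M>0$, then

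$$R_n(I)\ge\frac cU\min\left\{M,\frac{M^2N^2}{L}\right\}.$$

*Proof.* Let $f\in\mathcal V_n$ have uniform error $\varepsilon$. Along the line, $H=\{g-u(2f-1)\}/2$ is a real polynomial in $z$ of degree at most $2n+1$. By (A1), $|H-\sqrt\Phi|\le U\varepsilon$ on $[z_0,1]$.

The polynomial $\Pi=H^2-\Phi$ has degree at most $4n+2$ and satisfies

$$\Pi(0)\ge M^2,\qquad \frac{|\Pi(z)|}{z}\le U\varepsilon\,(2L+U\varepsilon N^2)\quad\text{on }[z_0,1].$$

Now $\Pi(z)/z$ equals $\Pi(0)/z$ plus a polynomial of degree at most $4n+1\le5N$. By (A4), its maximum modulus on $[z_0,1]$ is at least $cN^2M^2$. Consequently,

$$U\varepsilon\,(2L/N^2+U\varepsilon)\ge cM^2.$$

One of the two terms is at least half the right-hand side. Lemma A.1 completes the proof. $\square$

**Step 1. An arbitrary interval.** Write $I=[\beta_0-\delta,\beta_0+\delta]$. Put $\tau=\tanh(\delta/2)$ and $N=\max\{n,2\}$, and take

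$$\bar p=\kappa e^{-\beta_0}(z-\tau z_0),\qquad\bar q=\kappa e^{\beta_0}(z+\tau z_0).$$

Choose $\kappa>0$, depending only on $I$, so that $\bar p,\bar q\le1/2$ and $|\log(p/q)|\le\delta$ on $[0,1]$. If $\beta_0=0$, then $\kappa=1/4$ works, because $0\le\log(p/q)\le2(p-q)=\tau z_0\le\delta$.

For $z\ge z_0$, we have $\log(\bar q/\bar p)\in[2\beta_0,2\beta_0+\delta]$. Since $2\beta=\log(\bar q/\bar p)+\log(p/q)$, it follows that $\beta\in I$. Lemma A.2 applies with $U=1$, $L=\kappa$ and $M^2=\kappa^2\tau^2z_0^2/2$. It gives

$$R_n(I)\ge c\kappa\tau^2/n^2.$$

This proves the lower bound for general $I$. Taking $\beta_0=0$ and $\delta=B$ gives $R_n([-B,B])\ge c\Lambda/n^2$ for $B\le3$.

**Step 2. Large position effects.** Let $B\ge3$ and $N=\max\{n,2e^{B/2}\}$. Set

$$a=\log(8N^2-1),\qquad p_0=\sigma(a)=1-z_0/8,\qquad q_0=\sigma(a-2B).$$

The point $(p_0,q_0)$ has $\beta=B$. Since $a\ge B+3$, we have $|a-2B|\le a-6$. Therefore

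$$\lambda:=q_0(1-q_0)\ge e^{6-a}/4\ge2z_0.$$

Take the line

$$(p-\tfrac12,\ q-\tfrac12)=s\,(p_0-\tfrac12,\ q_0-\tfrac12),\qquad s=\frac{1-z}{1-z_0}.$$

By convexity, $|\beta|\le B$ for $z\in[z_0,1]$. On that interval, $|u|\le q_0$ and $\bar p\le z$. Also,

$$q\bar q=\lambda+(1-s^2)(q_0-\tfrac12)^2\le\lambda+z/2\le2\lambda z/z_0.$$

At $z=0$, we have $\bar p=-3z_0/\{8(1-z_0)\}\le-z_0/4$ and $p\ge1$. There $s^2-1\le4z_0$, so $q\bar q\ge\lambda-z_0\ge\lambda/2$.

Lemma A.2 applies with $U=q_0$, $L^2=2\lambda N^2$ and $M^2=\lambda z_0/8$. It yields

$$R_n([-B,B])\ge\frac{c\sqrt\lambda}{q_0N}=\frac{c\,e^{B-a/2}}{N}\ge\frac{c\,e^B}{\sqrt8\,N^2}.$$

The last expression is at least a constant times $\min\{1,\Lambda/n^2\}$. $\square$

### A.4 Proof of Theorem 2: upper bounds

The constant estimate gives $R_n\le1/2$. By Lemma A.1, it remains to approximate $\sigma(\alpha)$ within $C\Lambda/n^2$. The bound for a general compact interval then follows by enclosing it in some $[-B,B]$.

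**Step 1. The case $B\ge1$.** Write $p=\cos^2\theta$ and $q=\cos^2\varphi$ with $\theta,\varphi\in(0,\pi/2)$. Let $\xi,\xi'$ be independent with the Jackson density on $[-\pi/2,\pi/2]$, proportional to $(\sin m\xi/\sin\xi)^4$, where $m=\lfloor n/2\rfloor+1$. This density is an even trigonometric polynomial of degree at most $n$ in $2\xi$, and $\kappa:=E\xi^2\le C/n^2$ (DeVore and Lorentz, 1993, Chapter 7). Put

$$a_1=|\cos(\theta+\xi)\cos(\varphi+\xi')|,\qquad b_1=|\sin(\theta+\xi)\sin(\varphi+\xi')|.$$

Let $a_0,b_0$ be their values at $\xi=\xi'=0$, and let $s_k=a_k+b_k$.

The function $f=E(a_1/s_1)$ is the convolution of these kernels with a bounded function that is even and $\pi$-periodic in each angle. Hence $f\in\mathcal V_n$. Moreover, $a_0/s_0=\sigma(\alpha)$, and (A3) gives $s_0^{-2}\le\cosh^2(\beta/2)$.

Define

$$\Delta=\frac{a_1}{s_1}-\frac{a_0}{s_0},\qquad\ell=\frac{a_1b_0-b_1a_0}{s_0^2},\qquad\zeta=1-\frac{s_1}{s_0}.$$

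Then $\Delta=\ell+\Delta\zeta=\ell+\ell\zeta+\Delta\zeta^2$. With $d=|\xi|+|\xi'|$, we have $|\ell|\le d/s_0$, $|\zeta|\le2d/s_0$ and $|\Delta|\le1$. Thus

$$E|\Delta-\ell|\le6Ed^2/s_0^2\le24\kappa\cosh^2(\beta/2).$$

To bound $E\ell$, let $e_\theta=E|\sin(\theta+\xi)|/\sin\theta-1$. The Lipschitz bound gives $|e_\theta|\le\sqrt{\kappa/\bar p}$. We also have $E\sin(\theta+\xi)=\sin\theta\,E\cos\xi$, and $0\le|x|-x\le(x-x_0)^2/(2x_0)$ for $x_0>0$. Taking $x_0=\sin\theta$ gives $|e_\theta|\le\kappa/(2\bar p)$. Therefore

$$\left|\frac{Eb_1}{b_0}-1\right|=|e_\theta+e_\varphi+e_\theta e_\varphi|\le\kappa\left(\frac1{\bar p}+\frac1{\bar q}\right).$$

The same argument bounds $|Ea_1/a_0-1|$ by $\kappa(1/p+1/q)$. Since $a_0b_0/s_0^2=\sigma'(\alpha)$,

$$|E\ell|\le\kappa\,\sigma'(\alpha)\left(\frac1{p\bar p}+\frac1{q\bar q}\right)=2\kappa\,\frac{1+\cosh\alpha\cosh\beta}{1+\cosh\alpha}\le4\kappa\cosh^2(\beta/2).$$

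Hence $|f-\sigma(\alpha)|\le28\kappa\cosh^2(B/2)\le C\Lambda/n^2$.

**Step 2. The case $B\le1$.** Expanding (A2) in powers of $\rho$ gives

$$t=u\Big\{1+\sum_{k\ge1}\pi_k(h)\rho^k\Big\}.$$

Here $\pi_k$ is a polynomial of degree at most $k$ with nonnegative coefficients and no constant term. Its value at one is the $k$th coefficient of $(1-\rho)^{-1/2}$, which is at most one. Thus $0\le\pi_k(h)\le h$.

For $h=\sin^2\psi$, put $F_m(h)=\sin^2(m\psi)/(m^2\sin^2\psi)$. This is a polynomial of degree $m-1$ in $h$, with $F_m(0)=1$ and $0\le F_m(h)\le\min\{1,1/(m^2h)\}$. Hence $v\{1-F_m(h)\}/h$ is a polynomial of degree at most $m-1$ in each of $p$ and $q$.

For $k\le n/2$, let $m_k=\lfloor n/(2k)\rfloor\ge n/(4k)$, and define

$$\tilde t=u\Big[1+\sum_{1\le k\le n/2}\pi_k(h)\,\rho^k\{1-F_{m_k}(h)\}^{2k}\Big].$$

Term $k$ has degree at most $1+k+2k(m_k-1)\le n$ in each variable, so $\tilde t\in\mathcal V_n$. Its error is at most $h\rho^k\cdot2k/(m_k^2h)\le32k^3\rho^k/n^2$. Each omitted term obeys the same bound, because $k>n/2$.

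Since $\rho\le\tanh^2 1<1$ and $\rho\le4\Lambda$, summing gives $|\tilde t-t|\le C\Lambda/n^2$. Take $f=(1+\tilde t)/2$. $\square$

### A.5 Proof of Theorem 1

**Step 1. Lower bound.** Any score with cap $n$ can be run on $n$ verdicts of each order drawn in advance. Fix $q$ and put $y=\bar p/p$. Then $(1+y)^nE(1-Y)$ is a polynomial in $y$ with nonnegative coefficients, so it is convex for $y\ge0$.

Set $N=\max\{n,e^B\}$, $y_0=1/(20N)$ and $\delta=\min\{B,1/2\}$. Fix $q$ by $z:=\bar q/q=e^{2B}y_0$. For $y\in[y_0,(1+2\delta)y_0]$, the identity $y/z=e^{-2\beta}$ gives $0\le\beta\le B$. On this interval $ny\le1/10$, and the target for $E(1-Y)$ is

$$\chi(y)=\sigma(-\alpha)=\frac{\sqrt{yz}}{1+\sqrt{yz}}\in\left[\frac{e^By_0}{2},\ \frac12\right].$$

Differentiation gives

$$\chi'=\frac{\chi(1-\chi)}{2y}\le\frac{\chi}{2y},\qquad\chi''=-\frac{\chi(1-\chi)(1+2\chi)}{4y^2}\le-\frac{\chi}{4y^2}.$$

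It follows that

$$\{(1+y)^n\chi\}''\le(1+y)^n\frac{\chi}{y^2}\left(-\frac14+ny+n^2y^2\right)\le-\frac{\chi(y_0)}{32y_0^2}.$$

Take second differences at $y_0$, $(1+\delta)y_0$ and $(1+2\delta)y_0$. The second difference of the convex polynomial is nonnegative, while that of $(1+y)^n\chi$ is at most $-\delta^2\chi(y_0)/32$. A score with worst-case bias $\varepsilon$ therefore satisfies $4e^{1/10}\varepsilon\ge\delta^2\chi(y_0)/32$. Hence

$$\varepsilon\ge c\,\delta^2\min\{1,e^B/n\},$$

which is at least a constant times $\min\{1,\Lambda/n\}$.

**Step 2. Upper bound for $B\ge1$.** Run the protocol of Theorem 5(a), proved independently in Appendix A.7. Return $1/2$ if it has not finished within $n$ swaps. By Markov's inequality, the bias is at most $8/\{(1-D^2)n\}\le C\Lambda/n$. The bound $S_n(B)\le1/2$ is immediate.

**Step 3. Upper bound for $B\le1$.** Let $K\ge1$ have generating function $Es^K=1-\sqrt{1-s}$. Define a sign $X$ by the following recursion.

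Make a swap. On agreement, output $+1$ for $i$ and $-1$ for $j$. On disagreement, draw a fresh $K$ and make swaps until $2K$ further disagreements occur. Record each of these as $+1$ if the first slot won and $-1$ otherwise. Then restart, and multiply the eventual output by these $2K$ signs.

The procedure stops almost surely. Let $T$ be its number of swaps and $\Sigma$ the sum of its draws of $K$. Condition on these draws and on the class of every swap. The recorded signs are then independent with mean $\tanh\beta$, and the final agreement has mean $\tanh\alpha$. So the conditional mean of $X$ is $\rho^\Sigma\tanh\alpha$.

Put $\eta=E\rho^K=1-\sqrt{1-\rho}$. Summing over the number of restarts and using (A2),

$$EX=\frac{g\tanh\alpha}{1-h\eta}=t.$$

Collecting $2K$ disagreements takes $2K/h$ swaps on average, and $2E[K\rho^K]=\rho/\sqrt{1-\rho}$. The same summation therefore gives

$$E[\rho^\Sigma(T-1)]=\frac{g\,(h\eta+2E[K\rho^K])}{(1-h\eta)^2}\le C\rho.$$

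Return $(1+X)/2$ if $T\le n$, and return $1/2$ otherwise. The bias is at most

$$\tfrac12E[\rho^\Sigma\mathbf 1\{T>n\}]\le\frac{E[\rho^\Sigma(T-1)]}{2n}\le\frac{C\Lambda}{n}.\qquad\square$$

### A.6 Proofs of Proposition 3 and Corollary 4

**Proposition 3.** If $\beta=0$, then $\sigma(\alpha)=p\in\mathcal V_n$. By symmetry, assume $\beta>0$. Put $r=\tanh(\beta/4)$, so $D_\beta=2r/(1+r^2)$.

The probabilities $p$ and $q$ are nonconstant affine functions of $1/(1+D_\beta t)$ and $1/(1-D_\beta t)$, respectively. By partial fractions,

$$\mathcal V_n=\{A(t)/(1-D_\beta^2t^2)^n:\ \deg A\le2n\}.$$

For $t=\cos\theta$ and $z=e^{i\theta}$, consider the classical extremal function

$$e(t)=\operatorname{Re}\left[z\left(\frac{z^2-r^2}{1-r^2z^2}\right)^n\right]=\frac{\operatorname{Re}[z(z-r^2/z)^{2n}]}{\{(1+r^2)^2-4r^2t^2\}^n}.$$

The numerator has degree $2n+1$ in $t$ and leading coefficient $4^n$. Hence $(-r^2)^ne(t)=t-f(t)$ for some $f\in\mathcal V_n$.

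The first bracket is a Blaschke product of degree $2n+1$. Its argument increases from $0$ to $(2n+1)\pi$ as $\theta$ runs over $[0,\pi]$. Thus $|e|\le1$, and $e$ alternates between $\pm1$ at $2n+2$ points of $[-1,1]$.

A strictly better approximation would differ from $f$ by a nonzero element of $\mathcal V_n$ with $2n+1$ zeros, which is impossible. By continuity, omitting the endpoints does not change any supremum. So $t$ has distance $r^{2n}$ from $\mathcal V_n$, and Lemma A.1 applies to $\sigma(\alpha)=(1+t)/2$. $\square$

**Corollary 4.** Take $n=1$ and $\beta=B$ above. The approximation $f$ is odd in $t$, so by (A2) it is a multiple of $u$. Evaluating at $t=1$ gives $f=(1+r^2)u$.

For $|\beta|\le B$, (A2) shows that $u$ lies between $t$ and its value at $\beta=B$. At both extremes, $|t-(1+r^2)u|\le r^2$. The affine function

$$f_1(p,q)=\tfrac12+\tfrac12(1+r^2)(p+q-1)$$

therefore approximates $\sigma(\alpha)$ within $r^2/2$ on the whole region $|\beta|\le B$. Together with Proposition 3, this gives the value of $R_1([-B,B])$.

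Taking expectations shows $|W-f_1(P,Q)|\le r^2/2$. By convexity, $(P,Q)$ lies in the same region, and the value of $\sigma(\alpha)$ at that point is $W^{\mathrm O}$. Hence $|W^{\mathrm O}-f_1(P,Q)|\le r^2/2$, which proves the upper bound. The lower bound follows from Lemma A.1, because its two populations share $(P,Q)$.

Finally, let $\beta=B>1$. Take $\alpha=-2B$ with probability $1/B$, and $\alpha=B/2$ otherwise. Then $\operatorname{logit}P\le\log(2B)$ and $\operatorname{logit}Q\le-B/2$. As $B\to\infty$, we obtain $W^{\mathrm O}\to0$ and $W\to1$. $\square$

### A.7 Proof of Theorem 5

**Part (a).** Let $y=\alpha$ for the class of agreements and $y=\beta$ for the class of disagreements. The class has probability $2\cosh y/Z$. Two independent outcomes within it differ with probability $x=1/(2\cosh^2y)$.

Root reaches stage $k+1$ with probability

$$(1-x)^k\prod_{l=1}^k\left(1-\frac1{2l}\right)=\binom{2k}{k}\left(\frac{1-x}{4}\right)^k.$$

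These probabilities sum over $k\ge0$ to $x^{-1/2}$. Root therefore succeeds with probability $\sqrt x=1/(\sqrt2\cosh y)$. Each stage takes $Z/\cosh y$ swaps on average, so the expected total is $\sqrt2Z$ for either class.

Put $\kappa=\sqrt2-1$, so that $1-\kappa=\sqrt2\kappa$. A round returns $1$ with probability $\kappa e^\alpha/Z$ and returns $0$ with probability $\kappa e^{-\alpha}/Z$. It returns $1/2$ with probability

$$\sqrt2\kappa\,gh\left(\frac1{\sqrt2\cosh\alpha}+\frac1{\sqrt2\cosh\beta}\right)=\frac{2\kappa}{Z}.$$

Normalizing gives the probabilities $\sigma(\alpha)^2$, $\sigma(-\alpha)^2$ and $2\sigma(\alpha)\sigma(-\alpha)$, as required.

A round uses $\kappa(1+2\sqrt2+4ghZ)$ swaps on average. The expected number of rounds is $Z/\{\kappa(2+2\cosh\alpha)\}$. By Wald's identity, the expected number of swaps is

$$\frac{(1+2\sqrt2)(\cosh\alpha+\cosh\beta)+8\cosh\alpha\cosh\beta}{1+\cosh\alpha}\le8(1+\cosh\beta)=\frac{16}{1-D_\beta^2}.$$

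Each swap is two calls.

**Part (b).** Fix a finite sequence of orders, possibly empty. Let $w$ be the probability that the protocol, when fed only first-slot wins, chooses these orders and then stops. If $w>0$, let $y$ be its conditional mean output.

For fixed $\alpha$, the probability of this transcript tends to $w$ as $\beta\to\infty$. Unbiasedness and $0\le Y\le1$ give $wy\le\sigma(\alpha)$ and $w(1-y)\le\sigma(-\alpha)$ for every $\alpha$. This forces $w=0$. The same argument applies to second-slot wins, so the protocol cannot stop until each slot has won.

At $\alpha=0$, the first slot wins each call independently with probability $\sigma(\beta)$, whatever the order. The expected time until both slots have won is

$$1+e^\beta+e^{-\beta}=\frac4{1-D_\beta^2}-1.$$

**Part (c).** For the upper bound, make swaps repeatedly. On agreement, return $1$ or $0$ according to the winner. On disagreement, return $1/2$ with probability $1/\cosh\beta$, and otherwise continue. Each swap returns $1$, $0$ and $1/2$ with probabilities $(e^\alpha,e^{-\alpha},2)/Z$. The law is correct, and (A3) bounds the expected number of calls by $2/(1-D_\beta^2)$.

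For the lower bound, write $\mathrm{kl}$ for Bernoulli relative entropy. Since $\sigma'(x+s)\le e^{|s|}\sigma'(x)$, Taylor's formula gives

$$\mathrm{kl}\{\sigma(\pm\beta),\sigma(\alpha\pm\beta)\}\le\alpha^2e^{|\alpha|}(1-D_\beta^2)/8.$$

Let $N$ be the number of calls, and let $\mathcal L_\alpha$ be the output law at gap $\alpha$. The chain rule for stopped experiments and data processing (see Kaufmann et al., 2016) imply

$$\mathrm{KL}(\mathcal L_0\,\|\,\mathcal L_\alpha)\le E_0[N]\,\alpha^2e^{|\alpha|}(1-D_\beta^2)/8.\tag{A5}$$

For the law in (a), the left-hand side is $2\,\mathrm{kl}\{1/2,\sigma(\alpha)\}=\alpha^2/4+O(\alpha^4)$. Letting $\alpha\to0$ gives $E_0N\ge2/(1-D_\beta^2)$. $\square$

### A.8 Proof of Corollary 6

By Theorem 5(a), outputs on different prompts are independent, lie in $[0,1]$ and have mean $W(\mu)$. Hoeffding's inequality gives the coverage. Taking $G=\lceil\log(2/\delta)/(2\varepsilon^2)\rceil$ uses at most $32G/(1-D^2)$ expected calls.

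For the lower bound, compare the point masses at $(0,B)$ and $(10\varepsilon,B)$. By concavity of $\sigma$ on $[0,1]$, their win probabilities differ by at least $10\varepsilon\{\sigma(1)-1/2\}>2\varepsilon$. The event $\{\widehat W\le1/2+\varepsilon\}$ thus has probability at least $1-\delta$ under the first population and at most $\delta$ under the second.

Inequality (A5) applies to the indicator of this event, with $N$ counting calls on all prompts. It gives

$$34\,\varepsilon^2(1-D^2)\,E_0N\ge\mathrm{kl}(1-\delta,\delta)\ge c\log(1/\delta).\qquad\square$$
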